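# Blackwell Redundancy under a Weak Existence Axiom: Uniqueness, Strong Converse, and Exact Conditions for Continuity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kolchinsky showed that five axioms determine the redundancy term of the partial information decomposition, once an order on information sources is fixed. The decisive axiom, *Existence*, requires a single random variable that carries the redundant information and lies below every source. In the first part of this paper, we show that for the Blackwell order a much weaker requirement suffices: given $N$ copies of the system, variables lying below the separate sources need only coincide, and predict the target, with probability $e^{-o(N)}$. This threshold is optimal. The proof gives a strong converse for Blackwell redundancy with an exact exponent, and union information obeys a dual uniqueness theorem. In the second part, we determine all points at which Blackwell redundancy is continuous. They are the points where it vanishes or where the spans of the sources' posteriors intersect transversally, and they are also the points where the strong converse is locally uniform. At every other point we bound the jump by a sharp function of one integer.

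## 1. Introduction

Different sensors, genes, or brain regions often report on the same quantity, and one would like to know how much of what they report is shared. The *partial information decomposition* (PID) of Williams and Beer [1] addresses this question. Given sources $X_1,\dots,X_n$ and a target $Y$, it asks for the *redundancy*, which is the information about $Y$ available from every source, and the *union information*, which is the information available from some source.

Kolchinsky [2] defined both quantities from an order that says when one variable is less informative than another. He proved that each is the only measure obeying five axioms. Four of these are variants of standard PID axioms. The fifth, *Existence*, says that the redundant information is carried by one random variable which lies exactly below all sources.

This is a strong demand. Operational quantities in information theory are usually realized only for long blocks and with some probability of error. Moreover, the resulting redundancy can be discontinuous, so small errors cannot be dismissed. It is therefore unclear whether uniqueness survives when the axiom is relaxed. We settle this question, and the question of continuity, in two parts.

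In part I (Section 4), we replace Existence by *Weak existence*. The new axiom allows block coding, a different variable for each source, and a probability of agreement that tends to zero at any subexponential rate. For the Blackwell order, the axioms still determine redundancy and union information (Theorems 1 and 2). We find the exact exponent of the agreement probability. We also show that no exponential rate of decay can be allowed, and that the result fails for general orders.

In part II (Section 5), we vary the underlying distribution. Ref. [2] proved that Blackwell redundancy is continuous when all sources but one have rank $|\mathcal Y|$. We give a condition that is necessary and sufficient (Theorem 6), and we quantify the jump when it fails (Theorem 7).

Sections 2 and 3 fix notation and recall the framework. Section 6 gives examples, and Section 7 lists open problems. Proofs are collected in the appendices.

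## 2. Notation and Preliminaries

All random variables have finitely many outcomes, and auxiliary variables may be adjoined to the probability space. Logarithms are natural, except in Section 6. We write $Z=(X_1,\dots,X_n,Y)$, $P$ for the law of $Z$, $p=P_Y$, and $m=|\mathcal Y|$. A superscript $N$ denotes $N$ independent copies. The notation $A-B-C$ means that $A$ and $C$ are independent given $B$.

Unless marked otherwise, $\|\cdot\|$ is the $\ell_1$ norm. A conditional divergence $D(\mu_{A|B}\|\cdot)$ is averaged over $\mu_B$. We use Pinsker's inequality in the form $\|\mu-\nu\|\le\sqrt{2D(\mu\|\nu)}$.

Let $\omega(\epsilon)$ be the supremum of $|I_\mu(Y;Q)-I_\nu(Y;Q)|$ over all finite sets $\mathcal Q$ and all laws on $\mathcal Y\times\mathcal Q$ with $\|\mu-\nu\|\le\epsilon$. The Alicki–Fannes inequality [3] gives $\omega(\epsilon)=O(\epsilon\log(1/\epsilon))$ as $\epsilon\to0$, with a constant depending only on $m$.

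Nonnegative measures on $\mathcal X_1\times\mathcal Y,\dots,\mathcal X_n\times\mathcal Y$ with a common $Y$-marginal are the marginals of one joint measure, obtained by making the sources conditionally independent given $Y$. We call this *gluing* over $Y$.

In part I we discard outcomes of probability zero and set $b=\log(1/\min_y p(y))$. In part II the alphabets are fixed and $P$ ranges over the whole closed simplex.

## 3. Background on the Order-Based PID

Given a relation $\sqsubset$, read as "is less informative than", Ref. [2] defines

$$I_\cap=\sup\{I(Q;Y): Q\sqsubset X_i\ \forall i\},\qquad I_\cup=\inf\{I(Q;Y): X_i\sqsubset Q\ \forall i\}.\tag{1}$$

Three relations will concern us:

- The *Blackwell order* [4]: $A\prec B$ if $P_{A|Y}$ is obtained by composing $P_{B|Y}$ with a channel. It gives the measures $I_\cap^\prec$ and $I_\cup^\prec$ of [2].
- The *deterministic order*: $A$ is a function of $B$. It gives the redundancy of Griffith et al. [5].
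- *Conditional independence*: $A-B-Y$. It gives the redundancy of Griffith and Ho [6].

Theorem 1 of [2] states that a measure $R(X_1;\dots;X_n\to Y)$ equals $I_\cap$ if it obeys the following axioms.

1. *Symmetry*: $R$ does not depend on the order of the sources.
2. *Self-redundancy*: $R(X_1\to Y)=I(X_1;Y)$.
3. *Monotonicity*: adding a source does not increase $R$.
4. *Order equality*: adding a source $X_n$ leaves $R$ unchanged if $X_i\sqsubset X_n$ for some $i<n$.
5. *Existence*: $R=I(Q;Y)$ for some $Q$ with $Q\sqsubset X_i$ for all $i$.

Theorem 2 of [2] characterizes $I_\cup$ by the *dual axioms*, in which the relation is reversed and "increase" becomes "decrease".

We also use the identity [2, Appendix G]

$$I_\cup^\prec=\min\{I_\mu(Y;X_1,\dots,X_n):\mu_{X_iY}=P_{X_iY}\ \forall i\},\tag{2}$$

whose right side was introduced in [7,8].

## 4. Part I: Redundancy and Union Information from Weak Existence

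### 4.1. Introduction

Consider $N$ copies of the system, with target $Y^N$. Agent $i$ holds a variable $Q_i\sqsubset X_i^N$. A fixed channel $\pi$ turns the agents' values into forecasts, that is, distributions over $\mathcal Y^N$. The agents succeed at rate $r$ if their values coincide and the forecast improves on the prior by a factor $e^{Nr}$. Their best probability of success is

$$\beta_N(r)=\sup_{Q_i\sqsubset X_i^N,\ \pi}\Pr\big[Q_1=\dots=Q_n,\ \ \pi(Y^N|Q_1)\ge e^{Nr}p^N(Y^N)\big].\tag{3}$$

If $\pi$ is the posterior, the last condition says that the information density of $Q_1$ and $Y^N$ is at least $Nr$. The Blackwell order constrains only the law of each pair $(Q_i,Y^N)$, so for this order (3) allows the most favorable coupling of the agents.

The dual quantity is

$$\beta^\cup_N(r)=\sup_{X_i^N\prec Q_i}\Pr\big[Q_1=\dots=Q_n,\ \ P_{Y^N|Q_1}(Y^N|Q_1)\le e^{Nr}p^N(Y^N)\big].\tag{4}$$

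### 4.2. Axiomatic Derivation

We replace the fifth axiom by the following one.

5′. *Weak existence*: for every $r<R(X_1;\dots;X_n\to Y)$,
$$\limsup_{N\to\infty}\tfrac1N\log\beta_N(r)=0.$$

For each of our three relations, Existence implies Weak existence. Indeed, if $Q$ is the variable provided by Existence, take $Q_i=Q^N$ and $\pi=P_{Y|Q}^N$. The law of large numbers then gives $\beta_N(r)\to1$. The new axiom asks much less, since the agents may fail almost always.

**Theorem 1.** *Let $\sqsubset$ be the Blackwell order or the deterministic order. A measure satisfies Symmetry, Self-redundancy, Monotonicity, Order equality, and Weak existence if and only if it equals $I_\cap$.*

For a union information measure $R$, Weak existence means that $\limsup_N\frac1N\log\beta_N^\cup(r)=0$ for every $r>R$.

**Theorem 2.** *For the Blackwell order, a measure satisfies the first four dual axioms and Weak existence if and only if it equals $I_\cup^\prec$.*

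### 4.3. The Strong Converse

Both theorems follow from bounds that hold at every block length.

**Theorem 3.** *For each $P$ there is a constant $a>0$ with the following properties.*

*(i) For each of the three relations in Section 3, $\beta_N(r)\to1$ when $r<I_\cap$, and*
$$\beta_N(I_\cap+\gamma)\le e^{-aN\gamma^2}\qquad\text{for all }N\ge1,\ \gamma\ge0.$$

*(ii) $\beta_N^\cup(r)\to1$ when $r>I_\cup^\prec$, and*
$$\beta^\cup_N(I^\prec_\cup-\gamma)\le e^{-aN\gamma^2}\qquad\text{for all }N\ge1,\ 0\le\gamma\le I_\cup^\prec.$$

Thus agents who succeed with a fixed positive probability can exceed $NI_\cap$ by only $O(\sqrt N)$ nats. By the central limit theorem, this order is attained whenever the information density of an optimal $Q$ is not constant. Conditional independence is omitted from Theorem 1 because it is not transitive, and we use transitivity to verify Order equality.

For Blackwell redundancy we can identify the exponent. Define

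$$\mathcal E_P(r)=\inf_{\mu:\ D(\mu_{Y|U}\|p)\ge r}\ \max_i\Big[D(\mu_{X_iY}\|P_{X_iY})+I_\mu(Y;U|X_i)\Big],\tag{5}$$

where $\mu$ ranges over joint laws of $Z$ and an auxiliary variable $U$, and $\inf\varnothing=\infty$. We call the maximum in (5) the *cost* of $\mu$.

**Theorem 4.** *For the Blackwell order and every $r$, we have $\beta_N(r)\le e^{-N\mathcal E_P(r)}$ for all $N$, and $-\frac1N\log\beta_N(r)\to\mathcal E_P(r)$.*

### 4.4. Limits on Further Generalization

Theorem 1 cannot be extended to exponentially small probabilities or to arbitrary orders.

**Proposition 5.** *(i) Take the Blackwell order and any $\eta>0$. There is a measure $R\ne I_\cap^\prec$ that satisfies the first four axioms and has $\lim_N\frac1N\log\beta_N(r)\ge-\eta$ for all $r<R$.*

*(ii) Let $A\sqsubset B$ mean that $D(P_{A|Y=y}\|P_A)\le D(P_{B|Y=y}\|P_B)$ for all $y$. The Williams–Beer measure*
$$I_\cap^{\rm WB}=\sum_yp(y)\min_iD(P_{X_i|Y=y}\|P_{X_i})$$
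*satisfies the first four axioms and Weak existence, but it differs from the $I_\cap$ of this order.*

Part (ii) also shows that Weak existence is strictly weaker than Existence in the general framework, even in the presence of the other axioms.

### 4.5. Relation to Prior Work

The inequality $R\ge I_\cap$ in Theorem 1, and its dual, are proved as in [2]. Our contribution is the opposite inequality, which in [2] is immediate from Existence. Later work has applied the framework to other orders [9] and to multivariate Gaussians [10].

The closest result on many copies is due to Rauh et al. [11]. They used the chain rule to show that the three redundancies above are additive for two sources, which covers block variables that obey the order constraints exactly. The redundancy bottleneck [12] relaxes the constraints for a single copy.

Gács and Körner [13] showed that block coding does not increase the common randomness that can be extracted from two sources. Theorem 3 contains an exponential form of this statement, obtained with the deterministic order and $Y=(X_1,X_2)$. Exponential bounds on agreement for binary symmetric sources appear in [14].

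Conditioning on success before applying the chain rule is the method of Tyagi and Watanabe [15], who build on work of Gu and Effros and of Oohama. Takeuchi and Watanabe [16] used it to obtain an exact exponent in source coding. The quadratic bound in Theorem 3(i) also needs a reduction to a finite linear program (Lemma A1), which is related to one that Rassouli and Gündüz [17] used for perfect privacy.

## 5. Part II: Continuity of Blackwell Redundancy and Union Information

### 5.1. The Posterior Subspaces

Let $M_i$ be the $m\times|\mathcal X_i|$ matrix with entries $M_i(y,x)=P_{X_iY}(x,y)$. Its column space $V_i\subseteq\mathbb R^m$ is the span of the posteriors $P_{Y|X_i=x}$, and it contains $p$. Define

$$V=\bigcap_iV_i,\qquad d=\dim V,\qquad c=\sum_i(m-\dim V_i),\qquad \delta=d-(m-c).$$

We always have $d\ge1$ and $\delta\ge0$. The subspaces intersect *transversally* when $\delta=0$. Redundancy vanishes exactly when $d=1$ (Lemma D1).

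### 5.2. Continuity of Blackwell Redundancy

**Theorem 6.** *For any number of sources and any $P$, the following are equivalent.*

*(a) $I_\cap^\prec$ is continuous at $P$.*

*(b) $d=\max\{1,m-c\}$. That is, $I_\cap^\prec(P)=0$ or $\delta=0$.*

*(c) $|I_\cap^\prec(P')-I_\cap^\prec(P)|=O(\epsilon\log(1/\epsilon))$ as $\epsilon=\|P'-P\|\to0$.*

*(d) For every $\gamma>0$, $\ \liminf_{P'\to P}\mathcal E_{P'}\big(I_\cap^\prec(P')+\gamma\big)>0$.*

Condition (b) can be checked by Gaussian elimination, without computing redundancy. Condition (d) says that the exponential decay behind Theorem 1 is uniform near $P$.

### 5.3. The Size of a Jump

Blackwell redundancy is upper semicontinuous (Equation (D1)), so it can only jump downward. The jump is described by
$$\underline I(P)=\liminf_{P'\to P}I_\cap^\prec(P').$$
For a subspace $W$ with $p\in W\subseteq V$, let $I^W$ be the largest $I(Q;Y)$ among variables $Q$ that satisfy $Q\prec X_i$ for all $i$ and have all their posteriors in $W$.

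**Theorem 7.** *For every $P$:*

*(i) $I_\cap^\prec(P)-\underline I(P)\le\log(1+\delta)$. For each value of $\delta$, some two-source system attains this bound.*

*(ii) $\underline I(P)=0$ if and only if $c\ge m-1$.*

*(iii) $\underline I(P)\le\inf_W I^W$, where $p\in W\subseteq V$ and $\dim W=\max\{1,m-c\}$. Equality holds if each $M_i$ has rank $\min\{m,|\mathcal X_i|\}$.*

### 5.4. Continuity of Blackwell Union Information

Ref. [2] left open the continuity of union information for more than two sources. It follows from a short coupling argument.

**Proposition 8.** *For all $P,P'$, we have $|I_\cup^\prec(P)-I_\cup^\prec(P')|\le\omega(n\|P-P'\|)$.*

### 5.5. Relation to Prior Work

The continuity theorem in [2, Section 5.5] assumes that $V_i=\mathbb R^m$ for all sources but one, which implies $\delta=0$. Ref. [2] also proves continuity for binary targets, where (b) always holds.

The proof given there shows continuity wherever a constraint matrix has locally constant rank, and our treatment of $\delta=0$ uses the same idea. The necessity of (b), the equivalence with (c) and (d), and Theorem 7 are, to our knowledge, new. Particular discontinuities were exhibited in [2,11,12], and the recent survey [18] lists the condition of [2]. For two sources, a bound like Proposition 8 is due to Banerjee et al. [19].

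## 6. Examples and Comparison to the Earlier Criterion

Table 1 applies part II to five two-source systems. In the first three, the sources are independent uniform bits. In MERGE, $Y$ is uniform on $\{1,2,3,4\}$, $X_1=\max\{Y,2\}$, and $X_2=\min\{Y,3\}$. In TWIN, $X_1=X_2$ is a uniform three-valued function of a four-valued target.

**Table 1.** Redundancy and its lower limit, in bits.

| System | $m$ | $c$ | $d$ | $\delta$ | $I_\cap^\prec$ | $\underline I$ | Continuous |
|---|---|---|---|---|---|---|---|
| $Y=X_1\text{ AND }X_2$ | 2 | 0 | 2 | 0 | 0.311 | 0.311 | yes |
| $Y=X_1+X_2$ | 3 | 2 | 2 | 1 | 0.5 | 0 | no |
| $Y=(X_1,X_2)$ | 4 | 4 | 1 | 1 | 0 | 0 | yes |
| MERGE | 4 | 2 | 2 | 0 | 1 | 1 | yes |
| TWIN | 4 | 2 | 3 | 1 | $\log_23$ | $2/3$ | no |

Only the first row meets the hypothesis of the continuity theorem in [2]. MERGE has positive and stable redundancy although neither source has rank $m$.

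TWIN shows a partial collapse. Here $W$ is a line through the center of the triangle of posteriors, and the best $Q$ has its posteriors where this line meets the boundary. Such a $Q$ separates two source outcomes and splits the third in proportions $t$ and $1-t$. Its mutual information is convex in $t$ and symmetric about $t=1/2$, where it equals $2/3$ bit. Theorem 7(iii) gives $\underline I=2/3$.

## 7. Discussion and Future Work

The axiomatic characterization of the Blackwell PID does not depend on exact, single-copy existence. Any measure that obeys the first four axioms and exceeds Blackwell redundancy counts information on which agents can agree only with exponentially small probability. Sensitivity to the distribution is governed by the dimensions of the posterior subspaces and of their intersection.

Two questions remain open. We do not know which other orders admit Theorem 1; the less noisy order studied in [9] is a natural candidate. We also have no exact formula for $\underline I$ in general when some $M_i$ fails the rank condition of Theorem 7(iii).

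## Appendix A. A Linear Program for Redundancy

Let $B$ be a nonnegative $m\times K$ matrix with $B\mathbf 1=p$, and let $A$ be a matrix with $K$ columns and $A\mathbf 1=0$. A *partition* is a finite family $\mathbf f=(f^q)$ of nonnegative vectors in $\mathbb R^K$ that sum to $\mathbf 1$. It defines a joint law $(y,q)\mapsto(Bf^q)_y$. Its *information* and *violation* are

$$I(\mathbf f)=\sum_q\Phi(Bf^q),\qquad v(\mathbf f)=\sum_q\|Af^q\|,$$

where $\Phi(w)=\|w\|\,D\big(w/\|w\|\,\big\|\,p\big)$ and $\Phi(0)=0$. Note that $I(\mathbf f)$ is the mutual information of the joint law.

**Lemma A1.** *The maximum $F=\max\{I(\mathbf f):v(\mathbf f)=0\}$ exists. Moreover:*

*(i) There is a constant $C$ such that $I(\mathbf f)\le F+Cv(\mathbf f)$ for every partition.*

*(ii) There is a finite set $\mathcal G$ of distributions on $\mathcal Y$ that contains every posterior of every maximizer.*

*Proof.* Divide the nonnegative orthant into finitely many polyhedral cones, on each of which no coordinate of $Af$ changes sign. Choose finitely many nonzero generators $g$ for each cone. Any $f\ge0$ can be written as $\sum_g\lambda_gg$, with $\lambda\ge0$, using the generators of one cone. Then

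$$\|Af\|=\sum_g\lambda_g\|Ag\|,\qquad \Phi(Bf)\le\sum_g\lambda_g\Phi(Bg).$$

The inequality is convexity of divergence. By strict convexity, equality requires all nonzero $\lambda_gBg$ to be proportional to $Bf$.

Splitting each vector of a partition in this way preserves $v$ and does not decrease $I$. Hence $\sup\{I(\mathbf f):v(\mathbf f)\le\epsilon\}$ is the value of the finite linear program

$$\max\Big\{\sum_g\lambda_g\Phi(Bg):\ \lambda\ge0,\ \sum_g\lambda_gg=\mathbf 1,\ \sum_g\lambda_g\|Ag\|\le\epsilon\Big\}.$$

Its feasible set is bounded. It is nonempty at $\epsilon=0$, as one sees by splitting the trivial partition $(\mathbf 1)$. So $F$ is attained.

An optimal dual solution at $\epsilon=0$ remains dual feasible for all $\epsilon$. This gives (i), with $C$ the multiplier of the last constraint. Splitting a maximizer cannot increase its information, so (ii) holds with $\mathcal G=\{Bg/\|Bg\|:Bg\ne0\}$. ∎

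We use the lemma in two settings.

**The Blackwell order.** Let $K=\sum_i|\mathcal X_i|$, write $f=(f_1,\dots,f_n)$, and set

$$B_Pf=M_1f_1,\qquad A_Pf=(M_if_i-M_1f_1)_{i=2}^n.\tag{A1}$$

A partition is a list of channels $\kappa_i(q|x)=f_i^q(x)$. If $\nu_i$ is the law of $(Y,Q)$ produced by $\kappa_i$, then $v=\sum_{i\ge2}\|\nu_i-\nu_1\|$. Therefore $F=I_\cap^\prec$.

**The other two relations.** Put $S=Y$ for conditional independence and $S=Z$ for the deterministic order. Index the coordinates by the outcomes of $Z$, so that a partition is a channel $\kappa_{Q|Z}$. With $\nu=P\kappa_{Q|Z}$, choose $B$ and $A$ so that

$$I(\mathbf f)=I_\nu(Y;Q),\qquad v(\mathbf f)=\sum_i\|\nu_{X_iSQ}-P_{S|X_i}\nu_{X_iQ}\|.\tag{A2}$$

This is possible because, for each $q$, the expression inside the norm is linear in $\kappa(q|\cdot)$ and vanishes on constants.

Now $v=0$ means that $Q-X_i-S$ for all $i$. For $S=Y$, this gives $F=I_\cap$ by definition. For $S=Z$, it makes the random vector $G=\kappa(\cdot|Z)$ a function of each $X_i$. Since $Y-G-Q$, we get $I(Q;Y)\le I(G;Y)\le I_\cap$. Every common function of the sources has $v=0$, so again $F=I_\cap$.

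## Appendix B. Strong Converse Proofs

Keep $S$ as above, and put $S=Y$ for the Blackwell order.

**Lemma B1.** *Suppose that admissible $Q_1,\dots,Q_n,\pi$ give the event in (3) probability $e^{-N\ell}>0$. Then there is a law $\mu$ of $(Z,U)$ such that*

$$D(\mu_{Y|U}\|p)\ge r,\qquad D(\mu_{X_i}\|P_{X_i})+D(\mu_{S|X_iU}\|P_{S|X_i})\le\ell\quad\forall i.\tag{B1}$$

*For the two relations other than the Blackwell order, also $D(\mu_Z\|P)\le\ell$.*

*Proof.* We first arrange that, for each $i$ and some channel $\kappa_i$,

$$(X_i^N,S^N,Q_i)\ \text{ has law }\ P^N_{X_iS}(x,s)\,\kappa_i(q|x).\tag{B2}$$

For the deterministic order and conditional independence this already holds. For the Blackwell order, let $\kappa_i$ witness $Q_i\prec X_i^N$. The law in (B2) then has the correct $(Y^N,Q_i)$-marginal. Discard the original sources and, given $(Y^N,Q_1,\dots,Q_n)$, draw each $X_i^N$ from its conditional law given $(Y^N,Q_i)$ under (B2). This does not affect the event in (3).

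Let $\tilde P$ be the joint law conditioned on that event, and let $Q$ be the common value of the $Q_i$. Let $T$ be uniform on $\{1,\dots,N\}$ and independent of everything else. Put $U=(Q,S_1,\dots,S_{T-1},T)$, and let $\mu$ be the law of $(Z_T,U)$ under $\tilde P$.

By (B2), $\tilde P_{X_i^NS^NQ}\le e^{N\ell}P^N_{X_iS}\kappa_i$ pointwise, so $D(\tilde P_{X_i^NS^NQ}\|P^N_{X_iS}\kappa_i)\le N\ell$. Expand this divergence in the order $X_i^N,Q,S^N$ and drop the middle term:

$$N\ell\ge D(\tilde P_{X_i^N}\|P_{X_i}^N)+\sum_tD\big(\tilde P_{S_t|X_i^NQS_1\dots S_{t-1}}\,\big\|\,P_{S|X_i}(\cdot|X_{i,t})\big).$$

By the chain rule and convexity, the first term is at least $ND(\mu_{X_i}\|P_{X_i})$. By convexity, replacing $X_i^N$ with $X_{i,t}$ in the conditioning does not increase the $t$-th summand. The sum is therefore at least $ND(\mu_{S|X_iU}\|P_{S|X_i})$. This proves the second part of (B1).

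For the first part,

$$Nr\le\tilde{\mathbb E}\log\frac{\pi(Y^N|Q)}{p^N(Y^N)}\le D(\tilde P_{Y^N|Q}\|p^N)=\sum_tD(\tilde P_{Y_t|QY_1\dots Y_{t-1}}\|p)\le ND(\mu_{Y|U}\|p).$$

The second inequality is $D(\tilde P_{Y^N|Q}\|\pi)\ge0$. The last uses convexity and the fact that $S$ determines $Y$.

When the sources were not redrawn, $\tilde P_{Z^N}\le e^{N\ell}P^N$. This gives $ND(\mu_Z\|P)\le D(\tilde P_{Z^N}\|P^N)\le N\ell$. ∎

For $S=Y$, the chain rule shows that the sum in (B1) equals both

$$D(\mu_{X_iY}\|P_{X_iY})+I_\mu(Y;U|X_i)\quad\text{and}\quad D(\mu_{X_iYU}\|P_{X_iY}\mu_{U|X_i}).\tag{B3}$$

Here and below, conditional laws given null events are chosen arbitrarily.

**Proof of Theorem 3(i).** If $r<I_\cap$, choose a feasible $Q$ in (1) with $I(Q;Y)>r$. Then $Q_i=Q^N$ and $\pi=P_{Y|Q}^N$ give $\beta_N(r)\to1$.

Now let $r=I_\cap+\gamma$. Take any scheme with success probability $e^{-N\ell}>0$, and let $\mu$ be given by Lemma B1.

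*Step 1.* We find a law $\nu$ of $(Y,U)$ with $\nu_Y=p$ and

$$D(\mu_{YU}\|\nu)\le\ell,\qquad I_\nu(Y;U)\le I_\cap+3nC\sqrt{2\ell}.\tag{B4}$$

For the Blackwell order, use the partition formed by the channels $\mu_{U|X_i}$. By (B3) and data processing, the resulting laws obey $D(\mu_{YU}\|\nu_i)\le\ell$. Pinsker's inequality gives $v\le2n\sqrt{2\ell}$, and Lemma A1 gives (B4) with $\nu=\nu_1$.

For the other two relations, take $\nu=P\mu_{U|Z}$, so that $D(\mu\|\nu)=D(\mu_Z\|P)\le\ell$. By (B1),
$$\|\mu_{X_iSU}-P_{S|X_i}\mu_{X_iU}\|\le\sqrt{2\ell}.$$
Replacing $\mu$ by $\nu$ changes this norm by at most $2\sqrt{2\ell}$. The violation (A2) is thus at most $3n\sqrt{2\ell}$, and (B4) holds for the $(Y,U)$-marginal of $\nu$.

*Step 2.* Let $\imath(y,u)=\log[\nu(y|u)/p(y)]$ and $\xi=b-\imath$. Then $0\le\xi\le b-\log\nu(y|u)$. Since $t\log^2t\le1$ on $[0,1]$, we have $\mathbb E_\nu\xi^2\le\sigma^2:=2b^2+2m$.

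For $\lambda>0$, the variational formula for divergence and the bound $e^{-x}\le1-x+x^2/2$ for $x\ge0$ give

$$-\lambda\mathbb E_\mu\xi\le\ell+\log\mathbb E_\nu e^{-\lambda\xi}\le\ell-\lambda\mathbb E_\nu\xi+\lambda^2\sigma^2/2.$$

Optimizing over $\lambda$ yields $\mathbb E_\mu\imath\le I_\nu(Y;U)+\sigma\sqrt{2\ell}$. Hence

$$r\le D(\mu_{Y|U}\|p)=D(\mu_{Y|U}\|\nu_{Y|U})+\mathbb E_\mu\imath\le\ell+I_\cap+(3nC+\sigma)\sqrt{2\ell}.$$

*Step 3.* We have shown that $\gamma\le\ell+C'\sqrt\ell$, with $C'$ depending only on $P$. Also $\gamma\le r\le b$, since otherwise success is impossible. Treating $\ell\le1$ and $\ell>1$ separately gives $\gamma\le\max\{1+C',b\}\sqrt\ell$, which is the claimed bound. ∎

**Proof of Theorem 3(ii).** The first assertion again follows by taking $Q_i=Q^N$.

Let $r=I_\cup^\prec-\gamma$, and suppose that the event in (4) has probability $e^{-N\ell}>0$. Condition on it to obtain $\tilde P$, with common value $Q$. Then $\tilde P_{Y^NQ}\le e^{N\ell}P_{Y^NQ_i}$ for every $i$.

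Generate new sources $X_i^N$ from $Q$, independently of one another, through the channels that witness $X_i^N\prec Q_i$. These obey $\tilde P_{X_i^NY^N}\le e^{N\ell}P_{X_iY}^N$. The law $\mu$ of $Z_T$, for uniform $T$, therefore satisfies $D(\mu_{X_iY}\|P_{X_iY})\le\ell$.

The function $J(\mu)=D(\mu_{Y|X_1\dots X_n}\|p)$ is convex and takes values in $[0,b]$. The chain rule, convexity, and data processing give

$$NJ(\mu)\le D(\tilde P_{Y^N|Q}\|p^N)=D(\tilde P_{Y^N|Q}\|P_{Y^N|Q_1})+\tilde{\mathbb E}\log\frac{P_{Y^N|Q_1}(Y^N|Q)}{p^N(Y^N)}\le N\ell+Nr.$$

Let $\alpha$ be the smallest positive entry of the matrices $M_i$, and put $t=\sqrt{2\ell}/\alpha$. The law $\mu_{X_iY}$ vanishes wherever $P_{X_iY}$ does, so Pinsker's inequality gives $\mu_{X_iY}\le(1+t)P_{X_iY}$.

The differences $(1+t)P_{X_iY}-\mu_{X_iY}$ have a common $Y$-marginal. Glue them into a measure $t\mu'$, where $\mu'$ is a probability law. Then $(\mu+t\mu')/(1+t)$ is feasible in (2), and its mutual information equals its value of $J$. By convexity,

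$$I_\cup^\prec\le J(\mu)+tb\le r+\ell+b\sqrt{2\ell}/\alpha.$$

Since $\gamma\le I_\cup^\prec\le b$, Step 3 above completes the proof. ∎

**Proof of Theorem 4.** The upper bound on $\beta_N$ follows from Lemma B1 and (B3). This also settles the case $\mathcal E_P(r)=\infty$.

Conversely, let $\mu$ be feasible in (5) with finite cost $\ell$. Let $\nu_i$ be the $(Y,U)$-marginal of $P_{X_iY}\mu_{U|X_i}$, so that $D(\mu_{YU}\|\nu_i)\le\ell$. Give $(Y^N,Q_i)$ the law $\nu_i^N$, which ensures $Q_i\prec X_i^N$. Couple the $Q_i$ maximally given $Y^N$, so that

$$\Pr[Y^N=y,\ Q_1=\dots=Q_n=u]\ge\min_i\nu_i^N(y,u).$$

Take $\pi=\mu_{Y|U}^N$ and fix $\eta>0$. Consider the pairs $(y,u)$ that satisfy

$$\pi(y|u)\ge e^{Nr}p^N(y)\qquad\text{and}\qquad \nu_i^N(y,u)\ge e^{-N(\ell+\eta)}\mu_{YU}^N(y,u)\quad\forall i.$$

Under $\mu_{YU}^N$, the first condition holds with probability at least $1/2-o(1)$ by the central limit theorem (or with probability one, if the variance is zero). The second holds with probability $1-o(1)$ by the law of large numbers. Summing over these pairs gives $\beta_N(r)\ge\frac13e^{-N(\ell+\eta)}$ for large $N$. Now let $\eta\to0$ and take the infimum over $\mu$. ∎

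## Appendix C. Uniqueness Proofs

**Proof of Theorem 1.** Suppose that $R$ obeys the axioms, and let $Q\sqsubset X_i$ for all $i$. As in [2], the first four axioms give

$$R(X_1;\dots;X_n\to Y)\ge R(Q;X_1;\dots;X_n\to Y)=R(Q\to Y)=I(Q;Y).$$

Hence $R\ge I_\cap$. If the inequality were strict, $\beta_N(r)$ would decay exponentially for $r\in(I_\cap,R)$ by Theorem 3(i). This contradicts Weak existence.

Conversely, $I_\cap$ is symmetric and monotone by definition. Reflexivity and data processing give Self-redundancy, and transitivity gives Order equality. Theorem 3(i) gives Weak existence. ∎

**Proof of Theorem 2.** Reversing the inequality and the order in the preceding display gives $R\le I_\cup^\prec$. The axioms also give $R\ge I(X_1;Y)\ge0$. If $R<I_\cup^\prec$, any $r$ strictly between them contradicts Weak existence by Theorem 3(ii). The converse is checked as before. ∎

For later use, take an optimal $Q$ for $I_\cap^\prec(P)$, with channels $\kappa_i$, and rename it $U$. Glue the laws $P_{X_iY}\kappa_i$ over $(Y,U)$. The resulting law $\mu^\circ$ satisfies

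$$\mu^\circ_{X_iY}=P_{X_iY},\qquad I_{\mu^\circ}(Y;U|X_i)=0,\qquad I_{\mu^\circ}(Y;U)=I_\cap^\prec(P).\tag{C1}$$

**Proof of Proposition 5.** (i) Let $\lambda=\eta/(\eta+H(Y))$ and
$$R=(1-\lambda)I_\cap^\prec+\lambda\min_iI(X_i;Y).$$
Both measures in this mixture obey the first four axioms, and $\lambda$ depends only on the target. So $R$ obeys them too. For independent uniform bits and $Y=(X_1,X_2)$, we have $R>0=I_\cap^\prec$.

Modify $\mu^\circ$ by using an independent coin to replace $U$ by $Y$ with probability $\lambda$, and include the coin in $U$. The new law has cost $\lambda\max_iH(Y|X_i)\le\eta$, and
$$I(Y;U)=(1-\lambda)I_\cap^\prec+\lambda H(Y)\ge R.$$
Theorem 4 gives the claim.

(ii) The first four axioms are immediate, and $I_\cap^{\rm WB}\ne I_\cap$ is shown in [2, Appendix H]. If $I_\cap^{\rm WB}=0$, constant variables verify Weak existence.

Otherwise choose $y_0$ with $s=\min_iD(P_{X_i|Y=y_0}\|P_{X_i})>0$, and note that $s\le b$. Let $G$ be the set of target sequences that contain $y_0$. By additivity, $D(P_{X_i^N|Y^N=y}\|P_{X_i}^N)\ge s$ for $y\in G$.

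Put $\theta=s/(Nb)$. When $Y^N\in G$, let $Q=Y^N$ with probability $\theta$, and let $Q$ be an erasure symbol otherwise. When $Y^N\notin G$, draw $Q$ independently from the law it has given $Y^N\in G$. Then $D(P_{Q|Y^N=y}\|P_Q)$ vanishes for $y\notin G$. For $y\in G$, it equals $\theta\log[p^N(G)/p^N(y)]\le s$. Thus $Q\sqsubset X_i^N$ for every $i$.

Take $Q_i=Q$, and let $\pi$ be the point mass at $Q$ when $Q$ is not erased. For $r<I_\cap^{\rm WB}\le H(Y)$, the law of large numbers gives $\beta_N(r)\ge\theta(1-o(1))$. This bound is of order $1/N$. ∎

## Appendix D. Continuity Proofs

We use the setting (A1), with subscripts indicating the distribution. For a subspace $L\subseteq\mathbb R^K$ that contains $\mathbf 1$, let $\Pi_L$ be the orthogonal projection onto $L$. Let $F(P,L)$ be the largest value of $I_P(\mathbf f)$ over partitions with all vectors in $L$. It is attained, by Lemma A1 with $A=\mathrm{Id}-\Pi_L$.

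Put $L_P=\ker A_P$, so that $I_\cap^\prec(P)=F(P,L_P)$. The map $B_P$ sends $L_P$ onto $V$ with kernel $\bigoplus_i\ker M_i$. Hence

$$\dim L_P=d+K-\sum_i\dim V_i=K-(n-1)m+\delta.$$

If $\|P-P'\|\le\epsilon$, then every partition obeys $\sum_q\|(M_i-M_i')f_i^q\|\le\epsilon$. Its information therefore changes by at most $\omega(\epsilon)$, and its violation by at most $2n\epsilon$. Applying Lemma A1(i) at $P$ to a maximizer for $P'$ gives

$$I_\cap^\prec(P')\le I_\cap^\prec(P)+2nC\epsilon+\omega(\epsilon).\tag{D1}$$

**Lemma D1.** *$F(P,L)>0$ if and only if $\dim B_PL\ge2$. Moreover,*

$$|F(P,L)-F(P',L')|\le\omega(\|P-P'\|)+\omega\big(3K\|\Pi_L-\Pi_{L'}\|_{\rm op}\big),$$

*where $\|\cdot\|_{\rm op}$ is the Euclidean operator norm.*

*Proof.* If $B_PL=\mathbb Rp$, then every posterior equals $p$. Otherwise choose $f\in L$ with $B_Pf\notin\mathbb Rp$. For small $t>0$, the two vectors $(\mathbf 1\pm tf)/2$ form a partition with positive information.

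Next let $\mathbf f$ be a partition in $L$. Put $\tau_q=\|f^q-\Pi_{L'}f^q\|_\infty$ and $\tau=\sum_q\tau_q$. Since $\sum_q\|f^q\|=K$, we have $\tau\le K\|\Pi_L-\Pi_{L'}\|_{\rm op}$. The vectors

$$g^q=\frac{\Pi_{L'}f^q+\tau_q\mathbf 1}{1+\tau}$$

form a partition in $L'$, and $\sum_q|g^q_k-f^q_k|\le3\tau$ for each coordinate $k$. The two joint laws are thus within distance $3\tau$, so $I_P(\mathbf g)\ge I_P(\mathbf f)-\omega(3\tau)$. Changing $P$ to $P'$ loses at most $\omega(\|P-P'\|)$. The reverse inequality follows by symmetry. ∎

Call $L$ a *limit subspace* at $P$ if $\Pi_{L_{P_k}}\to\Pi_L$ for some sequence $P_k\to P$. By compactness, every sequence $P_k\to P$ has a subsequence that yields a limit subspace. Along it, $I_\cap^\prec(P_k)\to F(P,L)$ by Lemma D1. Consequently,

$$\underline I(P)=\min\{F(P,L):L\text{ is a limit subspace at }P\}.\tag{D2}$$

Since $A_{P_k}\to A_P$ and these matrices have $(n-1)m$ rows, every limit subspace satisfies

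$$\mathbf 1\in L\subseteq L_P,\qquad\dim L\ge K-(n-1)m=\dim L_P-\delta.\tag{D3}$$

So a perturbation imposes at most $\delta$ additional linear constraints. The next lemma shows that it can impose any $\delta$ constraints on the posteriors that the prior satisfies.

**Lemma D2.** *Let $p\in W\subseteq V$, with $j=d-\dim W\le\delta$. There is a law $P^*$ such that $P_t=(1-t)P+tP^*$ obeys*
$$\limsup_{t\downarrow0}I_\cap^\prec(P_t)\le I^W.$$

*Proof.* Since $\sum_iV_i^\perp=V^\perp$, the space

$$\mathcal N=\Big\{(u_1,\dots,u_n):u_i\in V_i^\perp,\ \sum_iu_i=0\Big\}$$

has dimension $c-(m-d)=\delta$. Choose orthonormal $u^1,\dots,u^j\in\mathcal N$. Choose $h_1,\dots,h_j\in\mathbb R^m$ with $W=V\cap h_1^\perp\cap\dots\cap h_j^\perp$. Define the $m\times m$ matrices

$$\Gamma_i=\frac1m\mathbf 1\mathbf 1^\top+\eta\sum_{k=1}^ju_i^kh_k^\top,$$

with $\eta>0$ small enough that all entries are positive.

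Since $h_k^\top p=0$, we have $\Gamma_iM_i\mathbf 1=\Gamma_ip=\mathbf 1/m$. The matrices $\Gamma_iM_i$ are therefore joint laws with the same $Y$-marginal. Glue them to obtain $P^*$.

If $f\in L_{P_t}$, the vector $[(1-t)M_i+t\Gamma_iM_i]f_i$ does not depend on $i$. Take its inner product with $u_i^k$ and sum over $i$. Since $(u_i^k)^\top M_i=0$ and $\sum_iu_i^k=0$, for $t>0$ we obtain

$$\sum_i(u_i^k)^\top\Gamma_iM_if_i=0.$$

This equation does not involve $t$. It thus holds on every limit subspace $L$ obtained along $t\downarrow0$.

For $f\in L\subseteq L_P$, all the vectors $M_if_i$ equal $B_Pf$. Orthonormality and $\sum_iu_i^k=0$ give $\sum_i(u_i^k)^\top\Gamma_i=\eta h_k^\top$. Hence $h_k^\top B_Pf=0$ for all $k$. It follows that $B_PL\subseteq W$ and $F(P,L)\le I^W$. ∎

**Proof of Theorem 6.** (b)⇒(c). If $d=1$, then $I_\cap^\prec(P)=0$, and (c) follows from (D1) and nonnegativity. If $\delta=0$, then $A_P$ has full row rank. Near $P$, the projection
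$$\Pi_{L_{P'}}=\mathrm{Id}-A_{P'}^\top(A_{P'}A_{P'}^\top)^{-1}A_{P'}$$
is then a smooth function of $P'$ (for $n=1$ it is the identity). Lemma D1 gives (c).

(c)⇒(a) is immediate.

(a)⇒(b). Suppose that $d\ge2$ and $\delta\ge1$, so that $I_\cap^\prec(P)>0$. Let $\mathcal G$ be the finite set from Lemma A1(ii). No element of $\mathcal G\setminus\{p\}$ is a multiple of $p$. We can therefore choose a hyperplane $W$ of $V$ that contains $p$ and no other element of $\mathcal G$.

If $I^W=I_\cap^\prec(P)$, then a maximizer for $I^W$ is also a maximizer for $I_\cap^\prec(P)$. Its posteriors lie in $\mathcal G\cap W\subseteq\{p\}$, so its information is zero, which is a contradiction. Hence $I^W<I_\cap^\prec(P)$. By Lemma D2, there is $\gamma>0$ with

$$I_\cap^\prec(P_t)\le I_\cap^\prec(P)-\gamma\quad\text{for all small }t>0.\tag{D4}$$

So (a) fails.

(d)⇒(b). If (b) fails, take $P_t$ and $\gamma$ from (D4). The law $\mu^\circ$ of (C1) obeys
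$$D(\mu^\circ_{Y|U}\|(P_t)_Y)\ge I_\cap^\prec(P)\ge I_\cap^\prec(P_t)+\gamma.$$
Since $P_t\ge(1-t)P$, its cost relative to $P_t$ is at most $-\log(1-t)$, which tends to zero. So (d) fails.

(a)⇒(d). Suppose that (d) fails for some $\gamma>0$. Then there are $P_k\to P$ and laws $\mu_k$, feasible for $\mathcal E_{P_k}(I_\cap^\prec(P_k)+\gamma)$, with costs $\ell_k\to0$. Since $D((\mu_k)_Y\|(P_k)_Y)\le\ell_k$,

$$I_{\mu_k}(Y;U)\ge I_\cap^\prec(P_k)+\gamma-\ell_k.$$

The channels $(\mu_k)_{U|X_i}$ form a partition $\mathbf f_k$. By (B3), each of them produces under $P$ a law of $(Y,U)$ within distance $\sqrt{2\ell_k}+\|P_k-P\|$ of $(\mu_k)_{YU}$. Thus $v_P(\mathbf f_k)\to0$ and $I_P(\mathbf f_k)-I_{\mu_k}(Y;U)\to0$. Lemma A1(i) gives $\limsup_kI_\cap^\prec(P_k)\le I_\cap^\prec(P)-\gamma$, so (a) fails. ∎

**Proof of Theorem 7.** Let $L$ attain the minimum in (D2).

(ii) If $c\ge m-1$, then $\delta\ge d-1$, and Lemma D2 with $W=\mathbb Rp$ gives $\underline I=0$. Otherwise (D3) gives $\dim B_PL\ge d-\delta=m-c\ge2$, and $\underline I>0$ by Lemma D1.

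(iii) The inequality is Lemma D2. Under the rank condition, each $M_i$ has locally constant rank, so its kernel varies continuously near $P$. Every $L_{P'}$ contains $\bigoplus_i\ker M_i'$, and therefore $L\supseteq\bigoplus_i\ker M_i$.

It follows that $L=\{f\in L_P:B_Pf\in W'\}$, where $W'=B_PL$. Hence $\underline I=I^{W'}$. Since $\dim W'\ge\max\{1,m-c\}$, there is a subspace $W\subseteq W'$ of exactly that dimension which contains $p$. It satisfies $I^W\le I^{W'}$.

(i) By (D3), $L$ is the kernel of a linear map $\Lambda:L_P\to\mathbb R^\delta$. Let $\mathbf f$ be an optimal partition in $L_P$, with output $Q$. The cone

$$\Big\{z\in\mathbb R^{\mathcal Q}:z\ge0,\ \sum_qz_q\Lambda f^q=0\Big\}$$

contains $\mathbf 1$. It is cut from the orthant by $\delta$ equations, so each of its extreme rays has at most $\delta+1$ nonzero coordinates. Write $\mathbf 1=\sum_uz^u$, with each $z^u$ on an extreme ray.

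Then $\kappa(u|q)=z^u_q$ is a channel from $Q$ to a variable $U$, and the corresponding partition $g^u=\sum_qz_q^uf^q$ lies in $L$. Each value of $U$ is compatible with at most $\delta+1$ values of $Q$. Therefore

$$I_\cap^\prec(P)-\underline I(P)\le I(Q;Y)-I(U;Y)=I(Q;Y|U)\le H(Q|U)\le\log(1+\delta).$$

For sharpness, fix $k\ge0$. Let $m=2k+1$, and let $X_1=X_2$ be a function of $Y$ that is uniform on $k+1$ values. Then $d=k+1$, $c=2k=m-1$, and $\delta=k$. Redundancy equals $\log(k+1)$, while $\underline I=0$ by (ii). ∎

**Proof of Proposition 8.** Put $\epsilon=\|P-P'\|$, and let $\mu$ attain (2) for $P$. On the support of $\mu$, multiply $\mu(z)$ by
$$\prod_i\min\Big\{1,\frac{P'_{X_iY}(x_i,y)}{P_{X_iY}(x_i,y)}\Big\}.$$
This removes mass at most $n\epsilon/2$ and leaves a measure $\rho$ with $\rho_{X_iY}\le P'_{X_iY}$ for every $i$.

Glue the differences $P'_{X_iY}-\rho_{X_iY}$ over $Y$ and add the result to $\rho$. We obtain a law $\mu'$ that is feasible in (2) for $P'$, with $\|\mu-\mu'\|\le n\epsilon$. Hence $I_\cup^\prec(P')\le I_\cup^\prec(P)+\omega(n\epsilon)$. Exchanging $P$ and $P'$ completes the proof. ∎
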